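# A Short Analysis of Lifelong Learning with Weighted Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that solves a stream of related tasks can save labeled data even if it remembers nothing but its own predictors. Pentina and Urner proved this for arbitrary VC classes, with an error guarantee for every task, by combining stored predictors into weighted majority votes. Their analysis tracks how a whole class of votes moves when its members are replaced by estimates. We give a shorter proof of their main theorem, for the same algorithm and under the same assumptions. It follows a single vote and bounds its error by a union bound, with no auxiliary lemmas and no induction. The argument applies unchanged to any rule for combining binary predictors. With a different accuracy schedule, it also removes the extra factor of $k$ from their bound for an unknown horizon and an unknown effective dimension $k$.

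## 1 Introduction

In lifelong learning, prediction tasks arrive one after another, and work done on early tasks should make later ones cheaper. This is most demanding when the learner must discard its training data after each task and may not fail on any task. What it remembers is then only approximately correct, and one has to show that these inaccuracies do not make the memory useless.

Pentina and Urner [7] analyzed the following strategy. The learner first tries a weighted majority vote over its stored predictors. If that fails, it learns the task from scratch in a ground class $\mathcal H$ and stores the result. Suppose that the $n$ tasks have effective dimension at most $k$ and that their marginals have small discrepancy. The main theorem of [7] says that $\tilde O((nk+\mathrm{VC}(\mathcal H)k^2)/\epsilon)$ examples then suffice for error $\epsilon$ on every task.

The core of the theorem is that at most $k$ tasks are learned from scratch. The proof in [7] has four stages:

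1. It introduces a directed distance between hypothesis classes and proves a triangle inequality for it.
2. It bounds the effect of replacing one voter by expanding a product of weighted sums (their Lemma 1).
3. It extends this to many voters by induction over a strengthened statement (their Lemma 2).
4. Within a second induction, it uses three generalization bounds to turn a failed test into a lower bound on the risk of every vote.

**Summary of our work.** We replace these stages by one direct argument. Among any $k+1$ tasks, one is close to a vote over the true labeling functions of its predecessors. Apply the weights of that vote to the stored predictors. The result can be wrong only where the original vote or a stored predictor is wrong. It is therefore accurate enough for the algorithm's test to succeed, so the $k+1$ tasks cannot all have been learned from scratch. Section 4.3 contains the complete proof, which relies only on standard single-task VC theory.

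## 2 Related Work

**Lifelong learning.** Baxter [2] studied average performance over randomly drawn tasks. Guarantees for every task in a stream are due to Balcan, Blum and Vempala [1], who treated halfspaces under log-concave marginals. The test-then-extend strategy, and the idea of counting extensions through separated subsequences, come from their work. The algorithm, definitions and main theorem below are those of [7].

We know of no shorter proof of this theorem in later work, which addresses different settings. Cao, Liu and Vempala [4] improve the bounds of [1], assuming that the disagreement between halfspaces is comparable to their angle. Wang, Zhang and Vinayak [8] handle general function classes and noise, but their learner keeps samples from earlier tasks.

**Majority votes.** Keeping the weights fixed while exchanging one voter already appears inside the proof of Lemma 1 of [7]. The union bound for a function of several approximated inputs is folklore. Our contribution is to apply it to one well-chosen task, which makes the analysis of distances between classes unnecessary.

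## 3 Formal Setting

### 3.1 General notation and background

A *task* $\langle D,h^*\rangle$ consists of a distribution $D$ on a domain $\mathcal X$ and a labeling function $h^*:\mathcal X\to\{-1,1\}$. We write
$$d_D(h,h')=\Pr_{x\sim D}[h(x)\ne h'(x)].$$
The *risk* of $h$ is $\mathcal L(h)=d_D(h,h^*)$, and $\mathcal L_S(h)$ is the fraction of a sample $S$ that $h$ misclassifies. We make the usual measurability assumptions. For an absolute constant $C$, put
$$\Delta(d,\eta,m)=C\,\frac{d\log m+\log(1/\eta)}{m},\qquad \varphi_\Delta(t)=t+\sqrt{t\Delta}+\Delta .$$

We use the classical relative deviation bounds.

**Theorem 1** ([3, Section 5]; full proofs in [5, Section 3]). *There is a constant $C$ with the following property. Let $\mathcal G$ be a class of finite VC-dimension, let $0<\eta\le1/2$, let $S$ consist of $m$ i.i.d. examples from a task, and let $\Delta=\Delta(\mathrm{VC}(\mathcal G),\eta,m)$. With probability at least $1-\eta$, all $h\in\mathcal G$ satisfy*
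$$\mathcal L(h)\le\varphi_\Delta(\mathcal L_S(h)),\tag{1}$$
$$\mathcal L_S(h)\le\varphi_\Delta(\mathcal L(h)).\tag{2}$$

The function $\varphi_\Delta$ is increasing. Since $1/\sqrt{40}+1/40<1/4$,
$$\varphi_\Delta(t)\le t+\epsilon/4\qquad\text{whenever } t\le\epsilon\text{ and }\Delta\le\epsilon/40.\tag{3}$$
For a class of VC-dimension at most $d$, where $d\ge1$, the sample size needed to make $\Delta\le\alpha\le1/2$ is
$$O\!\left(\frac{d\log(d/\alpha)+\log(1/\eta)}{\alpha}\right)=\tilde O(d/\alpha).\tag{4}$$
Throughout, $\tilde O$ hides polylogarithmic factors in all parameters.

**Weighted majority votes.** With $\operatorname{sign}(0)=1$, let
$$\mathrm{MV}(h_1,\dots,h_r)=\Big\{\operatorname{sign}\Big(\sum_{j=1}^r w_jh_j\Big):w\in\mathbb R^r\Big\}.$$
These are homogeneous halfspaces in the $r$ features $h_1(x),\dots,h_r(x)$, so the class has VC-dimension at most $r$. It is also finite, because the features are binary.

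### 3.2 Lifelong learning

The learner receives tasks $\langle D_1,h_1^*\rangle,\dots,\langle D_n,h_n^*\rangle$ in order. Every $h_i^*$ lies in a known class $\mathcal H$ with $1\le\mathrm{VC}(\mathcal H)<\infty$. We write $\mathcal L_i$ for the risk on task $i$. As in [7], two quantities measure how related the tasks are.

**Definition 1.** *A subsequence $i_1<\dots<i_s$ of the tasks is $\gamma$-separated if, for each $r=2,\dots,s$, every $u\in\mathrm{MV}(h^*_{i_1},\dots,h^*_{i_{r-1}})$ has $\mathcal L_{i_r}(u)>\gamma$. The $\gamma$-effective dimension is the maximum length of such a subsequence.*

**Definition 2** (see [6]). *The discrepancy between two marginals is*
$$\mathrm{disc}_{\mathcal H}(D,D')=\sup_{h,h'\in\mathcal H}|d_D(h,h')-d_{D'}(h,h')|.$$

## 4 Algorithm and complexity guarantees

### 4.1 The algorithm

The following is Algorithm 1 of [7] in our notation. Each sample is drawn afresh from the current task and has the smallest size that meets the stated condition.

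---
**Algorithm 1** (Pentina and Urner)

**Input:** $\mathcal H$, integers $n,k\ge1$, and $\epsilon,\delta\in(0,1)$.

Set $\delta'=\delta/(2n)$, $\epsilon'=\epsilon/(8k)$ and $B=\emptyset$. For $i=1,\dots,n$, do the following, skipping the first step when $i=1$.

1. **Try a vote.** Let $V_i=\mathrm{MV}(g_j:j\in B)$. Draw $S_i$ with $\Delta_i:=\Delta(\mathrm{VC}(V_i),\delta',|S_i|)\le\epsilon/40$, and let $f_i$ minimize $\mathcal L_{S_i}$ over $V_i$. If
$$\varphi_{\Delta_i}(\mathcal L_{S_i}(f_i))\le\epsilon,\tag{5}$$
set $g_i=f_i$ and move to the next task.
2. **Otherwise, learn from scratch.** Draw $S_i'$ with $\Delta(\mathrm{VC}(\mathcal H),\delta',|S_i'|)\le\epsilon'$. Let $g_i$ minimize $\mathcal L_{S_i'}$ over $\mathcal H$, and add $i$ to $B$.

**Return** $g_1,\dots,g_n$.

---

We call the tasks that are learned from scratch *base tasks*.

**Theorem 2** (Theorem 2 of [7]). *Suppose that the tasks have $\gamma$-effective dimension at most $k$ and pairwise discrepancies $\mathrm{disc}_{\mathcal H}(D_i,D_j)\le\xi$, where $\gamma\le\epsilon/4$ and $k\xi\le\epsilon/8$. With probability at least $1-\delta$, Algorithm 1*

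- *achieves $\mathcal L_i(g_i)\le\epsilon$ for all $i=1,\dots,n$, and*
- *draws $\tilde O\big((nk+\mathrm{VC}(\mathcal H)k^2)/\epsilon\big)$ labeled examples in total.*

**Discussion.** The proof divides $\epsilon$ into four quarters. One pays for the approximation error $\gamma$, one for the mistakes of the stored predictors, one for sampling error, and one for the safety margin in the test (5).

### 4.2 Neural networks and other combination rules

A vote is a single threshold unit on top of the stored predictors. Pentina and Urner ask about other ensemble methods and more complex networks. Our proof allows any rule on top of the stored binary predictors, for example a deep network with arbitrary activations and a binary output.

**Corollary 1.** *For each $r$, let $\mathcal F_r$ be a nonempty class of functions $\{-1,1\}^r\to\{-1,1\}$, and let $d\ge1$ bound $\mathrm{VC}(\mathcal F_r)$ for all $r\le k$. Replace $\mathrm{MV}(h_1,\dots,h_r)$ by $\{F(h_1,\dots,h_r):F\in\mathcal F_r\}$ in Definition 1 and Algorithm 1. Then Theorem 2 holds with $nd$ in place of $nk$.*

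### 4.3 Analysis

*Proof of Theorem 2.* The algorithm draws at most $2n$ samples. Each is used with a class that is fixed before the sample is drawn, so Theorem 1 applies conditionally on the past. Hence, with probability at least $1-2n\delta'=1-\delta$, inequalities (1) and (2) hold for all of these samples. We work on this event.

**1. Every task is solved.** If task $i$ passes the test (5), then $\mathcal L_i(g_i)\le\epsilon$ by (1). If $j$ is a base task, then $g_j$ has empirical risk zero because $h_j^*\in\mathcal H$, and (1) gives $\mathcal L_j(g_j)\le\epsilon'\le\epsilon$. In that case both $g_j$ and $h_j^*$ lie in $\mathcal H$, so the discrepancy bound also gives
$$d_{D_i}(g_j,h_j^*)\le\epsilon'+\xi\qquad\text{for every } i.\tag{6}$$

**2. There are at most $k$ base tasks.** Suppose there are more. The first $k+1$ of them are not $\gamma$-separated. So one of them, say $i>1$, satisfies $\mathcal L_i(u)\le\gamma$ for some vote
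$$u=\operatorname{sign}\Big(\sum_{j\in B}w_jh_j^*\Big),$$
where $B$ is the set of base tasks before $i$ and $|B|\le k$. With the same weights, let
$$v=\operatorname{sign}\Big(\sum_{j\in B}w_jg_j\Big)\in V_i .$$
At any point where $g_j=h_j^*$ for all $j\in B$, we have $v=u$. A union bound and (6) give
$$\mathcal L_i(v)\le\mathcal L_i(u)+\sum_{j\in B}d_{D_i}(g_j,h_j^*)\le\gamma+k\epsilon'+k\xi\le\epsilon/2.\tag{7}$$
By the choice of $f_i$, followed by (2) and (3),
$$\mathcal L_{S_i}(f_i)\le\mathcal L_{S_i}(v)\le3\epsilon/4 .$$
Applying (3) again gives $\varphi_{\Delta_i}(\mathcal L_{S_i}(f_i))\le\epsilon$. Thus task $i$ passes the test, which contradicts its being a base task.

**3. Counting examples.** By Step 2, each $V_i$ has VC-dimension at most $k$. By (4), each of the $n-1$ tests therefore uses $\tilde O(k/\epsilon)$ examples, and each of the at most $k$ base tasks uses a further $\tilde O(\mathrm{VC}(\mathcal H)/\epsilon')=\tilde O(\mathrm{VC}(\mathcal H)k/\epsilon)$. Adding these gives the claimed total. $\square$

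*Proof of Corollary 1.* In Step 2, take $u=F((h_j^*)_{j\in B})$ and $v=F((g_j)_{j\in B})$ with the same $F\in\mathcal F_{|B|}$. In Step 3, use $\mathrm{VC}(V_i)\le d$. Nothing else changes. $\square$

**Remark.** In [7], inequalities (1) and (2) are quoted only for empirical risk minimizers. That form also suffices here, so the constant $C$ in the algorithm need not change. Whenever $V_i$ contains a vote $v$ of risk at most $\epsilon/2$, fix one before drawing $S_i$ and apply (2) to the class $\{v\}$. If that bound holds, the test succeeds and $S_i'$ is not drawn. Each round thus still contributes at most $2\delta'$ to the failure probability.

## 5 Lifelong learning with unknown horizon

When $n$ and $k$ are unknown, Theorem 3 of [7] uses a doubling schedule and obtains $\tilde O((nk+\mathrm{VC}(\mathcal H)k^3)/\epsilon)$. Our proof only needs the failure probabilities to sum to at most $\delta$ and the base accuracies to sum to at most $\epsilon/8$. The standard device of a slowly converging series achieves this at lower cost. The gain comes from the schedule and could also be derived with the lemmas of [7].

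Let $s_r=1+\frac12+\dots+\frac1r$. **Algorithm 2** is Algorithm 1 with $\delta'$ replaced by $\delta_i$ in round $i$, and $\epsilon'$ replaced by $\epsilon_r$ for the $r$-th base task, where
$$\delta_i=\frac{\delta}{2i(i+1)},\qquad \epsilon_r=\frac{\epsilon}{16\,r\,s_r^2}.$$
It needs neither $n$ nor $k$ as input.

**Theorem 3.** *Under the assumptions of Theorem 2, with probability at least $1-\delta$, Algorithm 2 has risk at most $\epsilon$ on every task and draws $\tilde O\big((nk+\mathrm{VC}(\mathcal H)k^2)/\epsilon\big)$ labeled examples.*

*Proof.* The total failure probability is at most $\sum_{i\ge1}2\delta_i=\delta$. For $r\ge2$,
$$\frac1{r s_r^2}\le\frac{s_r-s_{r-1}}{s_{r-1}s_r}=\frac1{s_{r-1}}-\frac1{s_r}.$$
Hence $\sum_{r\ge1}1/(rs_r^2)\le2$ and $\sum_{r\ge1}\epsilon_r\le\epsilon/8$. Steps 1 and 2 now apply, with $\sum_{r\le k}\epsilon_r$ in place of $k\epsilon'$ in (7). For $i\le n$ and $r\le k$, we have $1/\delta_i\le2n(n+1)/\delta$ and $1/\epsilon_r\le16k(1+\ln k)^2/\epsilon$. The count in Step 3 therefore changes only by logarithmic factors. $\square$

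## 6 Conclusion

The guarantee of Pentina and Urner follows from single-task VC bounds and one property of votes: their output is unchanged wherever their inputs are unchanged. Every rule for combining binary predictors has this property. The choice of rule matters only through its VC-dimension and the effective dimension it induces. The union bound (7) is also the only reason for learning base tasks to accuracy of order $\epsilon/k$. We leave open whether another learner that stores only predictors can avoid the resulting quadratic dependence on $k$.

## References

[1] M.-F. Balcan, A. Blum and S. Vempala. Efficient representations for lifelong learning and autoencoding. *COLT*, 2015. arXiv:1411.1490.

[2] J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12, 2000.

[3] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

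[4] X. Cao, W. Liu and S. S. Vempala. Provable lifelong learning of representations. *AISTATS*, 2022. arXiv:2110.14098.

[5] C. Cortes, S. Greenberg and M. Mohri. Relative deviation learning bounds and generalization with unbounded loss functions. *Annals of Mathematics and Artificial Intelligence*, 85, 2019. arXiv:1310.5796.

[6] D. Kifer, S. Ben-David and J. Gehrke. Detecting change in data streams. *VLDB*, 2004.

[7] A. Pentina and R. Urner. Lifelong learning with weighted majority votes. *NIPS*, 2016, with supplementary material.

[8] Z. Wang, C. Zhang and R. K. Vinayak. Bridging lifelong and multi-task representation learning via algorithm and complexity measure. arXiv:2511.01847, 2025.
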